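# Efficiently Learned Step Sizes Improve the Guarantee of Gradient Descent by at Most a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Lin and Xu (2025) study a learned optimizer in which a neural network chooses a step size in $(0,2/\beta)$ for each coordinate of a $\beta$-smooth least-squares problem. They state that training a wide network, initialized to imitate gradient descent (GD), drives the loss after $T$ steps to zero. We show that this statement is false, and ask what training can guarantee if a network of linear width is promised to reach zero loss in a constant number of steps. Under this promise, for every $\delta>0$ and all large $T$, it is NP-hard to reduce the loss of GD by a factor $1-\delta$. It is also NP-hard to go below $(1-\delta)\beta\|X_0-X^*\|^2/(8eT)$. This constant is sharp: it is half the constant of GD, and doubling the step size attains it without training. Finally, we give a six-variable instance on which zero loss is attainable, yet at every width and depth the GD initialization is separated from any substantial improvement by an arbitrarily high barrier.

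## 1 Introduction

Learning to optimize (L2O) replaces hand-designed parts of an algorithm by trained ones [2]. In the Math-L2O framework [3], the gradient step is kept and a network supplies its coordinate-wise step sizes. The network is trained by unrolling $T$ steps and minimizing the final objective.

Song, Lin and Xu [1] analyze this training problem for least squares. They initialize the network so that it reproduces GD, and apply neural tangent kernel (NTK) arguments [4, 5] to conclude that the training loss decreases geometrically. Their guarantee is the $O(1/T)$ bound of GD multiplied by a factor $r_k$ that tends to zero with the number $k$ of training iterations. Supervised learning makes such a result plausible. Although training small networks is NP-hard [6], sufficient width makes fitting easy [5] and removes spurious valleys [7, 8].

Existing work does not settle whether width has the same effect in L2O. One-step training of a linear preconditioner is convex [9], and two or three scalar steps can be optimized in closed form on quadratics [10]. The closest hardness result we know is due to Sharma [11]. It shows that exactly tuning a scalar step size is NP-hard for piecewise-quadratic objectives that may be discontinuous. Ranjan and Stellato [12] prove hardness of verifying a given first-order method. Recent step-size lower bounds [13, 14] concern scalar schedules chosen before the instance is seen. Irregular training landscapes have been observed for non-convex inner problems [15].

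Two difficulties arise in proving a lower bound for the model of [1]. First, the objective is a convex quadratic and the network may be arbitrarily wide, so hardness must come from the dynamics. Second, the step sizes may depend on the whole instance. The construction must therefore withstand every sequence of them, over horizons much longer than the intended solution needs.

In this work we address both difficulties with a four-variable quadratic that acts as a one-time switch. Step sizes can raise either of its two outputs, but they cannot raise both. Our contributions are as follows.

1. We give a counterexample to the convergence theorem of [1] (Proposition 3.1).
2. We prove that improving on GD by any fixed percentage is NP-hard, even when a linear-width network solves the instance exactly in constantly many steps (Theorem 4.4(i)).
3. Assuming $\mathrm P\ne\mathrm{NP}$, we determine the best guarantee of polynomial-time training on such instances. It is asymptotically $\beta\|X_0-X^*\|^2/(8eT)$, half that of GD (Theorem 4.4(ii) and Proposition 2.1).
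4. Without complexity assumptions, we show that the GD initialization can lie in a spurious valley at every width and depth (Theorem 5.1).

## 2 Preliminary

This section defines the model and records what can be achieved without training.

### 2.1 Definitions

An *instance* is a pair $(M,Y)$, where $M\in\mathbb R^{m\times d}$ has full row rank and $d>m$. Its objective is
$$F(X)=\tfrac12\|MX-Y\|^2 .$$
Put $\beta=\|M\|^2$ and $\beta_0=\lambda_{\min}(MM^\top)$. As in [1, Section 5], we start at $X_0=0$. Let $X^*$ be the minimizer closest to $X_0$. Unmarked norms are Euclidean or spectral, and $e$ is Euler's number.

A *schedule* is any sequence $P_1,\dots,P_T\in[0,2]^d$. It generates the iterates
$$X_t=X_{t-1}-\tfrac1\beta P_t\odot\nabla F(X_{t-1}).\tag{1}$$

**Math-L2O.** The model of [1] uses the schedule
$$P_{t,i}=2\sigma\big(\phi_W(X_{t-1,i},\,\partial_iF(X_{t-1}))\big).$$
Here $\sigma$ is the sigmoid and $\phi_W:\mathbb R^2\to\mathbb R$ is a ReLU network without biases. The training loss is $F_T(W)=F(X_T)$. An *aligned initialization* sets the last layer to zero. It gives $P_t=\mathbf 1$, which is GD, and we write $F_T^{\rm GD}$ for its loss.

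### 2.2 Guarantees Without Training

Steps close to $2/\beta$ are well known to gain a factor of two; see, for example, [16]. For quadratics the statement is the following, proved in Appendix A.1.

**Proposition 2.1.** *For every instance and $T\ge2$,*
$$F_T^{\rm GD}\le\frac{\beta\|X^*\|^2}{4eT}.$$
*The schedule $P_1=\mathbf 1$, $P_2=\dots=P_T=2\cdot\mathbf 1$ satisfies*
$$F(X_T)\le\frac{\beta\|X^*\|^2}{8e(T-1)}.$$

The two-neuron network $\phi(x,g)=C|x|$ reproduces this schedule as $C\to\infty$, provided no coordinate of $X_1,\dots,X_{T-1}$ vanishes.

## 3 A Framework for L2O Training Guarantees

We first examine the existing guarantee, and then state the question that remains.

### 3.1 Limitations of the Existing Guarantee

Theorem 4.3 of [1] assumes four lower bounds on the least singular value $\alpha_0$ of the last hidden layer's output at initialization. It concludes that $F_T(W^k)\to0$ geometrically for all small learning rates.

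**Proposition 3.1.** *For every $T\ge2$, there are a three-variable instance and an aligned initialization that satisfy these four conditions, although $\inf_WF_T(W)>0$.*

The proof is in Appendix A.2. One gap in [1] is the kernel lower bound in its Appendix A.6. That bound drops two diagonal factors containing $\nabla F(X_{T-1})$, which can be arbitrarily small.

### 3.2 Solvable Instances

In Proposition 3.1 the horizon is too short for any network. The natural repair is to assume that a good network exists.

**Definition 3.2.** An instance is *$T_0$-solvable* if some two-layer network of width at most $6dT_0$ has $F_{T_0}(W)=0$.

The same network has zero loss at every horizon $T\ge T_0$. For constant $T_0$ its width is linear in the number of variables, as in [1], and identity layers extend it to any depth. We ask how much of this available improvement training can find.

## 4 Hardness of L2O Training

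We bound the outputs of the switch, show how to turn trajectories into networks, and then state the main theorem. The proofs are in Appendices A.3–A.6.

Each construction below has $\|M\|<1$ and is then padded with the term $\frac12(\frac35x+\frac45x')^2$ in two new variables. The padding makes $\beta=1$ and $d>m$. Its variables stay at zero under every schedule, so we omit them from the notation and from all conditions on coordinates.

### 4.1 Bounding the Outputs of a Switch

For $0<\epsilon\le1/4$ and $z\in\mathbb R^4$, define
$$G=\begin{pmatrix}1&-1&\epsilon&\epsilon\\ \epsilon&\epsilon&1&-1\end{pmatrix},\qquad R=\epsilon\begin{pmatrix}1&1&0&0\\0&0&1&1\end{pmatrix},\qquad f(z)=\tfrac18\|Gz-\mathbf 1\|^2 .$$
We call $r=(u,v)=\mathbf 1-Gz$ the *residual* and $o=(a,b)=Rz$ the *output*. The switch is perfectly conditioned, since $GG^\top=2(1+\epsilon^2)I$.

A step of (1) on $f$ is $\Delta z=DG^\top r$, where $D=\operatorname{diag}(P)/4$. The choice $P=(2p,2p,2q,2q)$, which we call a *$(p,q)$-step*, gives
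$$u^+=(1-p-\epsilon^2q)u,\qquad v^+=(1-q-\epsilon^2p)v,\qquad \Delta a=\epsilon^2pv,\qquad \Delta b=\epsilon^2qu.\tag{2}$$
Thus one can erase $u$ and slowly convert $v$ into $a$, or erase $v$ and convert $u$ into $b$. The next lemma shows that no schedule can do both. Let
$$\mathcal L=([0,2]\times\{0\})\cup(\{0\}\times[0,2]).$$

**Lemma 4.1.** *Let $D_t$ be diagonal with entries in $[0,1/2]$, let $z_0=0$, and let*
$$z_t=z_{t-1}+D_tG^\top(\mathbf 1-Gz_{t-1})+\xi_t .$$
*Write $o_t=Rz_t$, and let $o_t^\circ$ be the output with the same $D_t$ and all $\xi_t=0$. For every $t$,*
$$\|o_t^\circ\|_1\le2,\qquad \operatorname{dist}(o_t^\circ,\mathcal L)\le14\epsilon,\qquad \|o_t-o_t^\circ\|\le3\sum_{j\le t}\|\xi_j\| .$$

The constants do not depend on $t$. The proof checks a polyhedral Lyapunov function at its vertices, a standard technique in control theory [17].

### 4.2 From Trajectories to Networks

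With $\beta=1$, call a move $X\to X'$ *strict* if every $\partial_iF(X)$ is nonzero and every ratio $(X_i-X_i')/\partial_iF(X)$ lies in $(0,2)$. Let $X_1=M^\top Y$ be the first GD iterate. Call the instance *separated* if all $X_{1,i}$ are nonzero and the slopes $\partial_iF(X_1)/X_{1,i}$ are distinct.

**Lemma 4.2.** *If a separated instance has strict moves $X_1\to X_2\to\dots\to X_{T_0}$ with $F(X_{T_0})=0$, then it is $T_0$-solvable.*

**Lemma 4.3.** *Suppose the columns of $M$ are pairwise non-parallel and $M^\top Y$ has no zero entry. Let $S=\operatorname{diag}(1-\theta,1-\theta^2,\dots,1-\theta^d)$. Then $(MS,Y)$ is separated for all but at most $d^3$ values of $\theta\in(0,1)$.*

### 4.3 The Sharp Limit of Efficient Training

**Theorem 4.4.** *For every $\delta\in(0,1)$ there is an integer $T_0$ such that the following holds for every fixed $T\ge T_0$. Let $\mathcal B$ be either benchmark*
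$$\text{(i)}\quad \mathcal B=F_T^{\rm GD},\qquad\qquad\text{(ii)}\quad \mathcal B=\frac{\beta\|X^*\|^2}{8eT}.$$
*Given a rational instance with $\beta/\beta_0=O_\delta(T)$, it is NP-hard to distinguish between these cases:*

- *Yes: the instance is $T_0$-solvable.*
- *No: every schedule has $F(X_T)\ge(1-\delta)\mathcal B>0$.*

**Corollary 4.5.** *Assume $\mathrm P\ne\mathrm{NP}$. For every $\delta\in(0,1)$ there is $T_0$ such that, for every $T\ge T_0$ and either benchmark, no polynomial-time algorithm returns a schedule or network of loss at most $(1-\delta)\mathcal B$ on all $T_0$-solvable instances.*

**Remark 1.** The No case covers all schedules. The corollary therefore applies to every width, depth, initialization and training rule, including the detached gradients used in [1]. The horizon $T$ may exceed $T_0$ by an arbitrary factor.

**Remark 2.** Part (i) rules out an efficiently attained bound $F_T(W^k)\le r_kF_T(W^0)$ with $r_k\le1-\delta$. Part (ii) and Proposition 2.1 show that the best multiplier of the *worst-case* GD bound is asymptotically $1/2$. A schedule that ignores the instance is thus optimal among efficient methods. This is approximation resistance in the sense familiar from Håstad's work [18].

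The reduction uses one switch for each variable of a set-splitting problem. Weak quadratic terms couple the switches to a slowly converging vector $w$. A satisfying assignment lets the switches cancel the error in $w$ quickly. Otherwise they cannot help, and $w$ moves at most twice as fast as under GD.

## 5 A Barrier Around the Aligned Initialization

Theorem 4.4 needs a growing dimension. A single switch already obstructs local training, with no complexity assumption. The proof is in Appendix B.

**Theorem 5.1.** *For every $\delta\in(0,1)$ and $K\ge1$ there is $T_0$ such that, for every $T\ge T_0$, some $T_0$-solvable instance with six variables has $F_T^{\rm GD}>0$ and the following property. Take a network of any width and depth, and any continuous path $(W_s)_{s\in[0,1]}$ starting at an aligned initialization. Then*
$$F_T(W_1)\le(1-\delta)F_T^{\rm GD}\quad\Longrightarrow\quad\max_sF_T(W_s)\ge K\,F_T^{\rm GD}.$$

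**Remark 3.** The loss is uniformly continuous on bounded sets of weights. Taking $K=2$, we see that sufficiently small updates that stay in a given bounded set, and never exceed the initial loss, cannot gain the factor $1-\delta$. NTK proofs produce updates of exactly this kind. The landscape results of [7, 8] assume a loss that is convex in the network's outputs, and unrolling destroys this convexity.

## 6 Conclusion

A linear-width step-size network can solve in constantly many steps some instances on which GD is arbitrarily slow. Finding such a network is NP-hard, and width does not remove the barriers around the GD initialization. Unless $\mathrm P=\mathrm{NP}$, the best asymptotic guarantee of efficient training is the one obtained by doubling the step size. Stronger guarantees require assumptions on the instances beyond the existence of a perfect network.

## References

[1] Q. Song, W. Lin, H. Xu. Learning provably improves the convergence of gradient descent. NeurIPS 2025; arXiv:2501.18092. Numbering follows the NeurIPS version.

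[2] T. Chen et al. Learning to optimize: a primer and a benchmark. JMLR, 2022.

[3] J. Liu, X. Chen, Z. Wang, W. Yin, H. Cai. Towards constituting mathematical structures for learning to optimize. ICML 2023.

[4] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.

[5] Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML 2021.

[6] A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. Neural Networks, 1992.

[7] L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384.

[8] Q. Nguyen. On connected sublevel sets in deep learning. ICML 2019.

[9] P. Fahy, M. Golbabaee, M. Ehrhardt. Greedy learning to optimize with convergence guarantees. arXiv:2406.00260.

[10] R. Sambharya, B. Stellato. Learning algorithm hyperparameters for fast parametric convex optimization. arXiv:2411.15717.

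[11] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

[12] V. Ranjan, B. Stellato. Verification of first-order methods for parametric quadratic optimization. arXiv:2403.03331.

[13] J. Ma, Y. Chen. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

[14] Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100.

[15] L. Metz et al. Understanding and correcting pathologies in the training of learned optimizers. arXiv:1810.10180.

[16] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming, 2017.

[17] F. Blanchini. Set invariance in control. Automatica, 1999.

[18] J. Håstad. Some optimal inapproximability results. JACM, 2001.

[19] V. Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. Algorithmica, 2004.

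[20] D. Spielman, P. Zhang. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482.

## A Appendix

### A.1 Proof of Proposition 2.1

Since $Y=MX^*$, a scalar schedule $P_t=p_t\mathbf 1$ satisfies
$$F(X_T)\le\tfrac\beta2\|X^*\|^2\max_{0\le\lambda\le1}\lambda\prod_{t=1}^T(1-p_t\lambda)^2 .$$
On $[0,1]$ we have $(1-x)x^k\le1/(ek)$. For GD, take $x=1-\lambda$ and $k=2T$. For the second schedule, take $x=(1-2\lambda)^2$. Then $\lambda(1-\lambda)^2\le(1-x)/4$, so the maximum is at most $1/(4e(T-1))$. ∎

### A.2 Proof of Proposition 3.1

For $\theta>0$, take two layers and
$$M=\begin{pmatrix}1&0&0\\0&\frac14&-\frac14\end{pmatrix},\qquad Y=\theta\mathbf 1,\qquad W_1^0=\frac1\theta\begin{pmatrix}1&0\\0&-1\\0&1\end{pmatrix},\qquad W_2^0=0 .$$
Each step multiplies the second residual by $1-(P_{t,2}+P_{t,3})/16\ge3/4$. Hence $F_T(W)\ge\frac12\theta^2(3/4)^{2T}$ for all $W$.

Under GD, $X_{T-1}$ has signs $(+,+,-)$ and its gradient has signs $(0,-,+)$. Both are proportional to $\theta$. The hidden feature matrix at step $T$ is therefore triangular with positive diagonal, and it does not depend on $\theta$. So $\alpha_0>0$ is a constant.

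In the rest of this proof we use the symbols of [1, Eq. (12)], with $C_1=C_2=1$. As $\theta\to0$,
$$\Theta_1=\Theta_2=O(\theta^{-1}),\qquad \Phi_j,\zeta_1,\zeta_2,\delta_3=O(\theta),\qquad \Lambda_j,S_{\Lambda,T},\delta_2=O(\theta^2),$$
while $S_{\bar\lambda,2}\le2$ and $\delta_4^{-1}=O(1)$. The right-hand side of condition (13a) in [1] is thus $O(\theta)$, and those of (13b)–(13d) are $O(\theta^2)$. The left-hand sides are powers of $\alpha_0$, so all four conditions hold for small $\theta$. ∎

### A.3 Proof of Lemma 4.1

Steps 1–3 treat $\xi=0$. The family of allowed steps is invariant under each of the maps $(u,b)\mapsto(-u,-b)$, $(v,a)\mapsto(-v,-a)$ and $(u,v,a,b)\mapsto(v,u,b,a)$.

We use one computation throughout. At $r=(\epsilon,1)$ we have $G^\top r=(2\epsilon,0,1+\epsilon^2,\epsilon^2-1)$. Hence $\Delta z=(\epsilon\alpha,0,\gamma_1,-\gamma_2)$, where $\alpha\in[0,1]$, $\gamma_1,\gamma_2\ge0$ and $\gamma:=\gamma_1+\gamma_2\le1$. Therefore
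$$u^+=\epsilon(1-\alpha-\gamma_1+\gamma_2),\qquad v^+=1-\gamma-\epsilon^2\alpha,\qquad \Delta a=\epsilon^2\alpha,\qquad|\Delta b|\le\epsilon\gamma.\tag{3}$$
In particular, $|u^+|\le\epsilon(1-\alpha+\gamma)\le2\epsilon$, $u^+\ge-\epsilon$ and $v^+\ge-\epsilon^2$.

**Step 1: A Lyapunov function.** Define the norm
$$\nu(r)=\max\Big\{|u|,\ |v|,\ \frac{|u|+|v|}{1+\epsilon}\Big\}\le\|r\|_1 .$$
Its unit ball has vertices $(\pm\epsilon,\pm1)$ and $(\pm1,\pm\epsilon)$. We claim that every step satisfies
$$\nu(r^+)+\|\Delta o\|_1\le\nu(r).\tag{4}$$
For fixed $D$, the left-hand side is a seminorm in $r$. By convexity and symmetry, it suffices to check $r=(\epsilon,1)$. There $\|\Delta o\|_1\le\omega:=\epsilon^2\alpha+\epsilon\gamma$.

If $v^+<0$, the left-hand side is at most $3\epsilon+2\epsilon^2<1$. If $v^+\ge0$, then $|u^+|\le2\epsilon\le1-\omega$, $v^+\le1-\omega$, and
$$\frac{|u^+|+v^+}{1+\epsilon}\le1-\epsilon\alpha-\frac{1-\epsilon}{1+\epsilon}\gamma\le1-\omega .$$
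This proves (4). Since $\nu(\mathbf 1)\le2$, it follows that $\nu(r_t)\le2$ and $\|o_t^\circ\|_1\le2$.

**Step 2: The choice cannot be reversed.** Charge each step the cost $|\Delta b|+\max(-\Delta a,0)$. Let $V_k(r)$ be the largest total cost of $k$ steps starting from residual $r$. For a fixed schedule, all increments are linear in $r$. So $V_k$ is positively homogeneous and subadditive, and $V_k\le\nu$ by (4). We show by induction on $k$ that
$$V_k(u,v)\le4\epsilon v\qquad\text{on the cone }\mathcal C=\{|u|\le\epsilon v\}.\tag{5}$$
The case $k=0$ is trivial. By subadditivity and symmetry, it again suffices to start at $(\epsilon,1)$. The first step costs at most $\epsilon\gamma$.

If $v^+<0$, the total cost is at most $\epsilon+\nu(r^+)\le3\epsilon+\epsilon^2$. If $v^+\ge0$, then (3) gives $|u^+|-\epsilon v^+\le2\epsilon\gamma$. Thus $r^+=(u',v^+)+(h,0)$ with $(u',v^+)\in\mathcal C$ and $|h|\le2\epsilon\gamma$. The total cost is then at most
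$$\epsilon\gamma+4\epsilon(1-\gamma)+2\epsilon\gamma\le4\epsilon .$$

**Step 3: Little output is produced before the choice.** The initial residual $\mathbf 1$ lies in the cone $\mathcal W=\{u\ge\epsilon v,\ v\ge\epsilon u\}$. A residual $r_t\in\mathcal W$ is a nonnegative combination of $(\epsilon,1)$ and $(1,\epsilon)$ with total weight at most $2$. By (3), both coordinates of its successor are at least $-2\epsilon$.

On $\mathcal W$, the vector $\Delta z$ has weak signs $(+,-,+,-)$. So $u+v$ decreases by at least $(1-\epsilon)\|\Delta z\|_1$, while $\|\Delta o\|_1\le\epsilon\|\Delta z\|_1$. Summing up to and including the first step that leaves $\mathcal W$, if there is one, gives
$$\sum\|\Delta o\|_1\le\frac{\epsilon(2+4\epsilon)}{1-\epsilon}\le4\epsilon .$$

At the exit we may assume $u<\epsilon v$, by symmetry. If $v<0$, then $V_k(r)\le\nu(r)\le4\epsilon$. If $v\ge0$, changing $u$ by at most $2\epsilon$ puts $r$ in $\mathcal C$, so (5) and $v\le 2$ give $V_k(r)\le10\epsilon$. Hence $|b_t|+\max(-a_t,0)\le14\epsilon$ at all times. Together with $a_t\le2$, this bounds the distance to $\mathcal L$.

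**Step 4: Perturbations.** By linearity, $\xi_j$ contributes $R\xi_j$ to the output, plus the output later generated from the residual $-G\xi_j$. By (4), this contribution has norm at most
$$\|R\xi_j\|+\nu(G\xi_j)\le\big(\sqrt2\,\epsilon+2\sqrt{1+\epsilon^2}\big)\|\xi_j\|\le3\|\xi_j\| .\qquad∎$$

### A.4 Proofs of Lemmas 4.2 and 4.3

**Lemma 4.2.** Strictness is an open condition, so we may perturb $X_2,\dots,X_{T_0-1}$. The vector $\nabla F(0)=-X_1$ has no zero entry. Hence none of the polynomials
$$X_i,\qquad \partial_iF(X)-\rho X_i\quad(\rho\in\mathbb R),\qquad X_j\partial_iF(X)-X_i\partial_jF(X)\quad(i\ne j)$$
in the coordinates of $X$ vanishes identically. Perturbing the points one at a time, we can make all slopes $\partial_iF(X_t)/X_{t,i}$ with $1\le t<T_0$ defined and distinct. Let $h>0$ be smaller than every gap between them.

For each slope $\rho$, consider
$$\phi_\rho(x,g)=|g-(\rho-h)x|-2|g-\rho x|+|g-(\rho+h)x| .$$
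This function uses six bias-free ReLU units. It equals $2h|x|$ when $g=\rho x$, and it vanishes when $x=0$ or $|g/x-\rho|\ge h$. A linear combination of these functions can therefore produce all the required logits at steps $2,\dots,T_0$. It vanishes on the inputs of the first step, so that step is the GD step. ∎

**Lemma 4.3.** Put $A=M^\top M$ and $c=M^\top Y$. The first iterate of $(MS,Y)$ is $Sc$, and its $i$-th slope is $(AS^2c)_i/c_i-1$. Slopes $i$ and $j$ differ by
$$\sum_{k=1}^d\Big(\frac{A_{ik}}{c_i}-\frac{A_{jk}}{c_j}\Big)c_k(1-\theta^k)^2 .$$
The coefficients are not all zero, because columns $i$ and $j$ of $M$ are not parallel. The polynomials $(1-\theta^k)^2$ have distinct degrees. So the difference is a nonzero polynomial with at most $2d$ roots, and there are fewer than $d^2/2$ pairs. ∎

### A.5 Proof of Theorem 4.4

We reduce from the following form of Guruswami's theorem on 2-2 set splitting [19].

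**Fact** ([20, Lemma 3.2]). *There is a constant $\gamma_0\in(0,1)$ with the following property. Let $H$ be a $0/1$ matrix with $n$ columns, four ones per row and at most three ones per column. It is NP-hard to distinguish whether $Hx=0$ for some $x\in\{\pm1\}^n$, or at least a $\gamma_0$ fraction of the entries of $Hx$ are nonzero for every such $x$.*

We discard zero columns, so $H$ has at least $n/4$ rows. Then $\|H\|\le4$, and in the second case $\|Hx\|^2\ge\gamma_0n$ for all $x\in\{\pm1\}^n$.

#### Step 1: A linear test for the outputs

For $o=(a,b)\in\mathbb R^n\times\mathbb R^n$, put $s=a+b$ and
$$E=\{o:\ H(a-b)=0,\ s\in\mathbb R\mathbf 1\}.$$
Let $C_0=\lceil13/\sqrt{\gamma_0}\rceil$. By Gram–Schmidt and rational rescaling, we compute a rational matrix $B$ whose rows are orthogonal, span $E^\perp$, and have norms in $[C_0,2C_0]$. We claim that in the second case of the Fact,
$$\|o\|\le\|Bo\|\qquad\text{whenever every }(a_i,b_i)\in\mathcal L.\tag{6}$$

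For such $o$ we have $\|o\|=\|s\|$ and $a-b=x\odot s$ with $x\in\{\pm1\}^n$. Let $\bar s$ be the mean of $s$, and let $\Delta=\operatorname{dist}(o,E)$. Then $\|s-\bar s\mathbf 1\|\le\sqrt2\Delta$ and $\|H(a-b)\|\le4\sqrt2\Delta$. Consequently
$$\bar s\sqrt{\gamma_0n}\le\bar s\|Hx\|\le\|H(a-b)\|+4\|s-\bar s\mathbf 1\|\le8\sqrt2\Delta .$$
Thus $\|s\|\le\sqrt n\,\bar s+\sqrt2\Delta\le C_0\Delta\le\|Bo\|$, which proves (6).

#### Step 2: The instance

We choose a rational $\tau\in(0,1/4]$, then a large integer $\Lambda$, and then $T$ large in terms of both. Set
$$\epsilon=\Lambda^{-5},\qquad T_*=\epsilon^{-2}+2,\qquad \mu=\big\lceil\sqrt{T/\tau}\,\big\rceil^{-2}.$$
Then $\mu T\le\tau$, and $\mu T\to\tau$ as $T\to\infty$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. The notation $o(1)$ refers to $T\to\infty$, uniformly in $H$.

The *reference path* of one switch has $T_*$ steps:

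1. one $(\frac12,\frac12)$-step, which is a GD step;
2. $\epsilon^{-2}$ steps with $(p,q)=(1-\epsilon^4,\epsilon^2)$;
3. one step with $p=q=1/(1+\epsilon^2)$.

By (2), the final residual is zero. Every earlier residual is a positive multiple of $(1,1)$ or $(0,1)$. So all moves are strict for $f$, with ratios at most $2-2\epsilon^4$.

Along this path, $\ell_t=a_t+b_t$ increases strictly to a rational value $\ell=\ell_{T_*}\le2$. Before the last step, $v\ge\frac{1-\epsilon^2}2(1-2\epsilon^2)^{1/\epsilon^2}\ge\frac{15}{32}(\frac78)^{16}$. Summing $\Delta a$ in (2) gives $\ell\ge1/20$. Define
$$y=\frac{\Lambda\ell}{1-\mu-(T_*-1)\mu^2},$$
so that $\Lambda/20\le y\le3\Lambda$ for large $T$.

The variables are $z_1,\dots,z_n\in\mathbb R^4$ and $w\in\mathbb R^n$. With $(a_i,b_i)=Rz_i$, the objective is
$$F=\sum_{i=1}^nf(z_i)+\frac\mu2\|w+\Lambda s-y\mathbf 1\|^2+\frac\mu2\Lambda^4\|Bo\|^2.\tag{7}$$
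Its matrix is rational, and $\|M\|^2\le\frac{1+\epsilon^2}2+O(\mu\Lambda^4)<1$.

The map $(z_i,w_i)\mapsto(Gz_i,Rz_i,w_i+\Lambda s_i)$ is invertible and depends only on $\Lambda$. The matrix $M$ applies this map to each block, followed by a matrix with orthogonal rows of norm at least $\sqrt\mu$. So $M$ has full row rank and $\beta/\beta_0=O_{\tau,\Lambda}(T)$.

The columns of $M$ are pairwise non-parallel. The blocks of $M^\top Y$ are
$$z_i=\tfrac14G^\top\mathbf 1+\mu\Lambda y\epsilon\mathbf 1,\qquad w_i=\mu y,\tag{8}$$
and they have no zero entry when $T$ is large. By Lemma 4.3, one of the values $\theta=\mu^3/(nj)$, $1\le j\le d^3+1$, makes $(MS,Y)$ separated. We find it by testing each value and output $(MS,Y)$. The reduction takes polynomial time.

If $\tilde X$ is the variable of the output instance, put $X=S\tilde X$. A schedule $P$ for the output instance acts on (7) as the schedule $S^2P$, whose entries also lie in $[0,2]$. We work with $X$ below. The scaling changes norms and the condition number by a factor $1+o(1)$.

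#### Step 3: The Yes case

Suppose $Hx=0$ with $x\in\{\pm1\}^n$. Let $X_1$ be the point (8). For $2\le t\le T_*$, let switch $i$ follow the reference path if $x_i=1$. If $x_i=-1$, let it follow the mirror path, with $p$ and $q$ exchanged. Set
$$w_t=\big(\mu+(t-1)\mu^2\big)y\mathbf 1 .$$
Then $o_t\in E$ for all $t$, and $F(X_{T_*})=0$ by the choice of $y$.

The last term of (7) has zero gradient along this path, so the ratios of each move do not depend on $H$. As $\mu\to0$, the ratios of the $z$-coordinates converge to those of the reference path or its mirror. In the move from $X_t$, the ratio of each $w$-coordinate is
$$\mu\Big(\frac{\ell}{\ell-\ell_t}+o(1)\Big).$$
For large $T$, all ratios therefore lie in $(0,2-\epsilon^4)$.

It remains to account for $S$. The scaling divides each ratio by $S_{ii}^2=1-O(\theta)$. It also replaces the first GD iterate by $S^2X_1$. This changes each displacement and partial derivative in the move to $X_2$ by $O_\Lambda(\theta\sqrt n)=O_\Lambda(\mu^3)$, whereas these quantities have magnitude $\Omega_\Lambda(\mu^2)$. All moves thus remain strict for large $T$. By Lemma 4.2, the output instance is $T_*$-solvable.

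#### Step 4: The No case

Fix any schedule for (7). We first show that for each $t\le T$ there is $\hat o_t\in\mathcal L^n$ with
$$\|o_t-\hat o_t\|=O(\sqrt n/\Lambda).\tag{9}$$
Assume inductively that $\|o_j\|\le3\sqrt n$ for all $j<t$. The vector $h_j=y\mathbf 1-w_j$ satisfies
$$h_j=(\mathbf 1-\mu P_j^w)\odot h_{j-1}+\mu\Lambda P_j^w\odot s_{j-1},\qquad h_0=y\mathbf 1,\tag{10}$$
where $P_j^w$ is the part of the schedule acting on $w$. Since $\mu T\le1/4$, we get $\|h_j\|=O(\Lambda\sqrt n)$ for $j\le t$.

The last two terms of (7) depend on the switches only through $R$, and $\|R\|=\sqrt2\epsilon$. At each step $j\le t$, they add to the switch updates a vector $\xi_j\in\mathbb R^{4n}$ with
$$\|\xi_j\|=O(\epsilon\mu)\big(\Lambda\|h_{j-1}-\Lambda s_{j-1}\|+\Lambda^4\|o_{j-1}\|\big)=O(\epsilon\mu\Lambda^4\sqrt n).$$
Apply Lemma 4.1 to each switch and use Minkowski's inequality. This gives
$$\operatorname{dist}(o_t,\mathcal L^n)\le14\epsilon\sqrt n+3\sum_{j\le t}\|\xi_j\|=O(\sqrt n/\Lambda).$$
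For large $\Lambda$ it follows that $\|o_t\|\le3\sqrt n$. This closes the induction and proves (9).

Now replace $s_j$ in (10) by $\hat s_j=\hat a_j+\hat b_j$. Since $\hat s_j\ge0$, every coordinate of the resulting vector at time $T$ is at least $(1-2\mu)^Ty$. By (9), the replacement changes $h_T$ by $O(\mu T\sqrt n)$. Hence
$$\|h_T\|\ge\big((1-2\mu)^Ty-O(1)\big)\sqrt n.\tag{11}$$

We claim that
$$F(X_T)\ge\big(1-O(1/\Lambda)\big)\frac{\mu ny^2}2(1-2\mu)^{2T}.\tag{12}$$
This is clear if $F(X_T)>\mu ny^2/2$. Otherwise the last term of (7) gives $\|Bo_T\|\le y\sqrt n/\Lambda^2=O(\sqrt n/\Lambda)$. Applying (6) to $\hat o_T$ and using (9), we obtain $\|o_T\|=O(\sqrt n/\Lambda)$. So $\|\Lambda s_T\|=O(\sqrt n)$. The middle term of (7) equals $\frac\mu2\|h_T-\Lambda s_T\|^2$. Since $(1-2\mu)^Ty\ge\Lambda/40$, inequality (11) yields (12).

#### Step 5: Comparison with the benchmarks

The unit vector $z^\circ=\frac12(1,-1,1,-1)$ satisfies $Gz^\circ=\mathbf 1$ and $Rz^\circ=0$.

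For benchmark (ii), the point with all $z_i=z^\circ$ and $w=y\mathbf 1$ has zero loss. So $\|X^*\|^2\le(1+o(1))n(1+y^2)$, and (12) gives
$$F(X_T)\ge\big(1-O(1/\Lambda)-o(1)\big)\frac{\tau e^{-4\tau}}{2T}\|X^*\|^2 .$$
The choice $\tau=1/4$ gives the constant $1/(8e)$.

For benchmark (i), let $Z$ be the point with all $z_i=z^\circ$ and $w=0$. In the variables of the output instance, convexity and $1$-smoothness give the standard GD inequality
$$F(X_t)\le F(Z)+\tfrac12\big(\|X_{t-1}-Z\|^2-\|X_t-Z\|^2\big).$$
Summing over $t$ and using that GD is monotone, we get $F_T^{\rm GD}\le\frac12\mu ny^2+(1+o(1))\frac n{2T}$. Therefore
$$F(X_T)\ge\Big(1-O\big(\tfrac1\Lambda+\tfrac1{\tau\Lambda^2}\big)-o(1)\Big)e^{-4\tau}F_T^{\rm GD}.$$
Here we choose $\tau\le\delta/8$.

In both cases, taking $\Lambda$ and then $T_0\ge T_*$ large in terms of $\delta$ completes the proof. ∎

### A.6 Proof of Corollary 4.5

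Apply Theorem 4.4 with $\delta/2$. Run the proposed algorithm for its polynomial time bound, and evaluate the loss of its output. For a rational schedule, this can be done exactly. For a network with rational weights, polynomially many bits of precision suffice, because errors grow by a factor at most exponential in the input and output lengths. The loss is at most $(1-\delta)\mathcal B$ in the Yes case. In the No case, any valid output has loss at least $(1-\delta/2)\mathcal B>0$. The two cases can therefore be distinguished in polynomial time. ∎

## B Details for the Barrier

We prove Theorem 5.1. Fix a small $\epsilon<\delta/150$. We use one switch, with variables $X\in\mathbb R^4$ and $z=\operatorname{diag}(1,1,\epsilon,\epsilon)X$. This scaling only reduces the available steps, so Lemma 4.1 still applies. A $(p,q)$-step is now strict when $p\in(0,1)$, $q\in(0,\epsilon^2)$ and $G^\top r$ has no zero entry.

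**Step 1: GD raises the first output.** On $f$, GD takes $(\frac12,\frac{\epsilon^2}2)$-steps. By (2), $u_t=(\frac{1-\epsilon^4}2)^t$ and $v_t=(1-\epsilon^2)^t$. The output converges to
$$o^{\rm GD}=\Big(\frac12,\ \frac{\epsilon^4}{1+\epsilon^4}\Big).$$

**Step 2: A strict path raises the second output.** Take one GD step, followed by $k$ steps with $q=\epsilon^2/2$ and a fixed $p\in[\epsilon^4/4,\epsilon^4/2]$. After the first step, $v/u$ is at most $2$, and it then decreases geometrically to zero. By excluding countably many values of $p$, we ensure that it never equals $\epsilon$. All these moves are then strict. Summing (2) gives $0\le a\le\epsilon^2/2+2p\le\epsilon^2$. It also gives $\lim_{k\to\infty}b\ge u_1/2>1/5$.

At residual $(1,0)$, the $(1-\frac{\epsilon^4}2,\frac{\epsilon^2}2)$-step is strict, and its displacement $\Delta^0$ satisfies $G\Delta^0=(1,0)$. At residual $(u,v)$, use the displacement
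$$u\Delta^0+v\,(0,0,\tfrac12,-\tfrac12).$$
It makes the residual zero, leaves $a$ unchanged and increases $b$. By continuity and homogeneity, it is strict once $v/u$ is small. For a large fixed $k$, we obtain a strict path to a zero of $f$ whose output $o^*=(a^*,b^*)$ satisfies
$$0\le a^*\le\epsilon^2,\qquad 1/5\le b^*\le2 .$$

**Step 3: The instance.** Let $\psi$ be the linear functional with $\psi(o^{\rm GD})=\psi(o^*)=1$. The determinant of these two vectors is at least $1/10-\epsilon^6$, so $\|\psi\|$ is bounded by an absolute constant. We take $\epsilon$ small enough that $|\psi(o)|\le1/2$ whenever $\|o\|_\infty\le15\epsilon$. With $\mu=T^{-2}$, define
$$F=f(z)+\frac\mu2\Big[(b-b^*)^2+16K\big(\psi(o)-1\big)^2\Big].$$
Its four rows are independent, and padding brings the number of variables to six. From now on $T\to\infty$, with $\epsilon$, $k$ and $K$ fixed.

The endpoint of Step 2 is a zero of $F$. For large $T$, the path remains strict when its first point is replaced by the first GD iterate of $F$. The slopes at this iterate converge to $-\langle g_i,r_1\rangle/\langle g_i,\mathbf 1\rangle$, where $g_i$ are the columns of $G$. These limits are distinct, because the $g_i$ are pairwise non-parallel and $r_1$ is not parallel to $\mathbf 1$. By Lemma 4.2, the instance is $(k+2)$-solvable.

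**Step 4: The barrier.** As long as $\|o\|\le3$, the added terms perturb each step by $O(\mu)$, for a total of $O(1/T)$. Lemma 4.1 and induction show that, for large $T$, every schedule keeps $\|o_t\|\le3$ and satisfies
$$\operatorname{dist}(o_T,\mathcal L)\le15\epsilon.\tag{13}$$
For GD, the same lemma gives $o_T\to o^{\rm GD}$. Its residual contracts by a factor $1-\epsilon^2$ per step, up to an error $O(\mu)$, so $f(z_T)=O(\mu^2)$. Since the second coordinate of $o^{\rm GD}$ lies strictly between $0$ and $b^*$, for large $T$ we have
$$0<F_T^{\rm GD}\le\tfrac\mu2(b^*)^2\le2\mu .$$

Now consider a path $W_s$ as in the theorem. Its final output $(a,b)$ depends continuously on $s$, and $a>b$ at $s=0$. If $F_T(W_1)\le(1-\delta)F_T^{\rm GD}$, then at $s=1$ we have $|b-b^*|\le\sqrt{1-\delta}\,b^*$. Hence $b\ge\delta/10>15\epsilon$, and (13) forces $a\le15\epsilon<b$.

So $a=b$ at some intermediate $s$. There (13) gives $\|o\|_\infty\le15\epsilon$, and thus $|\psi(o)|\le1/2$. We conclude that
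$$F_T(W_s)\ge2K\mu\ge K F_T^{\rm GD}.\qquad∎$$

## C Discussion

**Scope of the results.** Our bounds are worst-case statements. They do not contradict the improvements observed on Gaussian instances in [1], and they leave room for guarantees under distributional assumptions. The constant $T_0$ depends on $\delta$, and we have not optimized it. Theorem 5.1 does not restrict methods that jump across the barrier or accept a large increase in loss, whereas Theorem 4.4 does.

**Other step-size ranges.** Suppose $2\sigma$ is replaced by $2k^2\sigma$ for a positive integer $k$. Dividing the unpadded rows and labels by $k$ leaves all iterates unchanged, so Theorem 4.4(ii) holds with the constant $1/(8ek^2)$. We claim sharpness only for $k=1$. Some restriction on the steps is necessary for hardness: with arbitrary signs and sizes, one step suffices whenever the initial gradient has no zero entry [9, Proposition 3.1].

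**Choice of base algorithm.** Lemma 4.1 relies on each coordinate moving against its current partial derivative. Learned momentum removes this constraint, and we leave the corresponding threshold for accelerated methods open.
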